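# Design-Free Eigengaps in Kernel Specification Tests: A Sharp Lower Bound for the Gaussian Kernel on an Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perturbation analysis of kernel specification tests rests on the eigengaps of a kernel operator, and these depend on the unknown distribution of the covariate. We determine the worst case for the Gaussian kernel $\exp(-\gamma(x-y)^2)$ and a scalar covariate confined to an interval of length $D$. For every distribution and every index $j$ with $\lambda_j>0$,
$$\frac{\lambda_j-\lambda_{j+1}}{\lambda_j+\lambda_{j+1}}\ \ge\ {}_1F_1(1;j;2\gamma D^2)^{-1/2}.$$
The constant is best possible for each $j$, $\gamma$ and $D$, and it increases to one with $j$. In the same setting, we obtain the exact worst-case sensitivity of the leading $J$-dimensional eigenspace to reweighting, and error bounds for the truncated test statistic that assume no eigengap. For $2\le J\le 2\gamma D^2$, a minimax lower bound shows that no estimator of the eigenspace avoids the hypergeometric factor. Counterexamples show that no distribution-free gap exists for $j\ge2$ with two or more covariates, or for $j=2$ with inverse multiquadric kernels on long intervals.

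**Keywords:** Eigengap; Hopf's inequality; Reproducing kernel Hilbert space; Specification test; Total positivity; Truncation

## 1. Introduction

Let $Y=\mathcal M_{\theta_0}(X)+\varepsilon$ be a parametric regression model, and suppose that we wish to test $\mathbb E(\varepsilon\mid X)=0$. The integrated conditional moment test of Bierens (1982) and the Kernel Conditional Moment (KCM) test of Muandet et al. (2020) reject for large values of a quadratic form
$$nT_n=\frac1n\,\boldsymbol\varepsilon^\top \boldsymbol K\boldsymbol\varepsilon=\sum_{j}\Big(\frac1{\sqrt n}\,\boldsymbol\varepsilon^\top\hat e_j(\boldsymbol x)\Big)^2 .$$
Here $\boldsymbol K=(k(x_\alpha,x_\beta))$ is a kernel matrix. The $\hat e_j$ are the unit eigenfunctions of the empirical covariance operator $\hat\Sigma$ on the reproducing kernel Hilbert space $\mathcal H_k$. They estimate the eigenfunctions $e_j$ of a population operator $\Sigma$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

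Cui, Li and Song (2025) study the error in these directional components. Their expansion of $\hat e_j-e_j$ requires
$$\|\hat\Sigma-\Sigma\|_{\rm op}<\eta_j,\qquad \eta_j=\tfrac12\min\{\lambda_{j-1}-\lambda_j,\ \lambda_j-\lambda_{j+1}\},\tag{1}$$
with $\lambda_0=\infty$, and they propose to keep only the first $J$ components. Choosing $J$ requires the size of $\eta_j$. This depends on the law of $X$, which we call the *design*.

For that step they turn to the bound $\lambda_j\le C\exp(-C'j^{1/d})$ of Belkin (2018), which holds for smooth radial kernels and all designs on a bounded domain in $\mathbb R^d$. They read the gaps off this envelope. From its convexity they infer $\eta_j=(\lambda_j-\lambda_{j+1})/2$, and they approximate $\eta_j$ using its slope. An upper bound on eigenvalues, however, cannot keep two of them apart. This raises the question of whether the gaps admit any design-free lower bound. Since $\lambda_j$ can be arbitrarily small, such a bound must be relative to $\lambda_j$.

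We answer the question exactly for the Gaussian kernel on an interval of length $D$. With $\omega=2\gamma D^2$, we prove that
$$\inf_{\text{designs}}\ \frac{\lambda_j-\lambda_{j+1}}{\lambda_j+\lambda_{j+1}}=F_j^{-1/2},\qquad F_j={}_1F_1(1;j;\omega)=\sum_{l\ge0}\frac{\omega^l}{j(j+1)\cdots(j+l-1)}.\tag{2}$$
For large $\omega$ there is a transition at $j=\omega$. Below it, two eigenvalues can be exponentially close on the relative scale. Above it, the relative gap is at least $\sqrt{1-\omega/j}$ for every design, and hence for every kernel matrix. Near-ties can therefore occur only among the leading directions, which are the ones that truncation retains.

We then show that $F_J$ governs the accuracy of truncation at level $J$, through both upper and lower bounds. We also show by example that Belkin's smoothness assumption alone gives no gap.

The closest earlier results come from the theory of positive operators, and our work relates to them in three ways. First, the case $j=1$ of (2) is the inequality of Hopf (1963). The established route to higher indices applies that inequality to compound matrices; see Eveson (1996). The design-free bound obtained in this way is at best $e^{-j\omega/2}$ (Remark 1), which tends to zero while the true constant tends to one. Second, we borrow from Melkman and Micchelli (1978) the device of interpolating at the zeros of an eigenfunction, which they used to find optimal subspaces for $n$-widths. We combine it with Hopf's inequality and show that the combination loses nothing. Third, this leaves an extremal problem over $j-1$ free nodes. Its solution for the Gaussian kernel, through a differential inequality in the bandwidth, is the main technical step of the paper.

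In the statistical literature, relative perturbation theory has greatly weakened conditions such as (1); see Reiss and Wahl (2020), Jirak and Wahl (2023), and Stankewitz and Wahl (2026). Those eigenspace bounds take the relative gaps as an input. The gap-free bounds of Barzilai and Shamir (2024) concern eigenvalues. To our knowledge, (2) is new for every $j\ge2$.

Section 2 reviews total positivity. Section 3 states the eigengap bounds, and Section 4 applies them to the truncated statistic. Section 5 gives numerical values and the counterexamples, and Section 6 concludes. Cited results are stated in Appendix A, and all proofs are in Appendix B.

Two assumptions are used, each only where it is named.

**Assumption 1.** The covariate takes values in $I=[a,b]$ with $D=b-a>0$, and $k(x,y)=\exp(-\gamma(x-y)^2)$ with $\gamma>0$.

The design may be discrete, continuous or singular.

**Assumption 2.** The pairs $(x_\alpha,\varepsilon_\alpha)$, $\alpha=1,\dots,n$, are i.i.d. copies of $(X,\varepsilon)$. Almost surely, $\operatorname{Var}(\varepsilon\mid X)\le\sigma^2$ and $|\mathbb E(\varepsilon\mid X)|\le M$.

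The null hypothesis corresponds to $M=0$. As in the perturbation analysis of Cui et al. (2025), $\theta_0$ is treated as known.

We write $k_x=k(x,\cdot)$, $(f\otimes g)h=\langle g,h\rangle f$, and $\delta_x$ for the unit mass at $x$. The operator and Hilbert–Schmidt norms on $\mathcal H_k$ are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$. For lists of points $\boldsymbol y$ and $\boldsymbol z$, the matrix $k(\boldsymbol y,\boldsymbol z)$ has entries $k(y_p,z_q)$.

## 2. Introduction to Total Positivity

Let $k$ be a continuous, strictly positive definite kernel on $I$. A design $P$ defines the covariance operator
$$\Sigma_P=\int k_x\otimes k_x\,dP(x).$$
Its eigenvalues $\lambda_1(P)\ge\lambda_2(P)\ge\cdots\ge0$ are those of the integral operator of $k$ on $L_2(P)$, padded with zeros. We have $\lambda_j(P)>0$ exactly when the support of $P$ has at least $j$ points. In that case the *relative gap* is
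$$g_j(P)=\frac{\lambda_j(P)-\lambda_{j+1}(P)}{\lambda_j(P)+\lambda_{j+1}(P)}.$$
Infima of $g_j$ are always taken over such designs.

If $P=\sum_\alpha p_\alpha\delta_{x_\alpha}$, the nonzero eigenvalues are those of the matrix $(\sqrt{p_\alpha p_\beta}\,k(x_\alpha,x_\beta))$. In particular, the empirical design gives $\hat\Sigma$ and $\boldsymbol K/n$. Since
$$\|\Sigma_P-\Sigma_{P'}\|_{\rm HS}^2=\iint k^2\,d(P-P')\,d(P-P'),$$
each $\lambda_j$ is continuous under weak convergence of designs.

A matrix is *strictly totally positive* (STP) if all its minors are positive. A kernel is STP if $\det k(\boldsymbol y,\boldsymbol z)>0$ for all strictly increasing lists $\boldsymbol y,\boldsymbol z$ of equal length. A symmetric STP kernel is strictly positive definite. The kernel $e^{tyz}$ with $t>0$ is STP (Karlin, 1968), and so is the Gaussian kernel $e^{-\gamma y^2}e^{2\gamma yz}e^{-\gamma z^2}$.

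For $S=\{s_1<\dots<s_m\}\subset(a,b)$, define
$$k_S(y,z)=k(y,z)-k(y,S)k(S,S)^{-1}k(S,z),\qquad r(S)=\frac{|k_S(a,b)|}{\sqrt{k_S(a,a)k_S(b,b)}},$$
with $k_\emptyset=k$. Also put $\pi(y)=\prod_i(y-s_i)$. The function $k_S(\cdot,z)$ is the residual of $k_z$ after projection on the span of $\{k_s:s\in S\}$. For a Gaussian process with covariance $k$, the number $r(S)$ is the absolute partial correlation between the two endpoint values, given the values on $S$.

**Lemma 1.** *Let $k$ be symmetric and STP on $I$, and let $y,y',z,z'\in I\setminus S$. Then:*

1. *$\pi(y)\pi(z)k_S(y,z)>0$.*
2. *If $z<z'$, the map $y\mapsto|k_S(y,z')/k_S(y,z)|$ is increasing on $I\setminus S$.*
3. *The cross ratios satisfy $\displaystyle \frac{k_S(y,z)k_S(y',z')}{k_S(y,z')k_S(y',z)}\le r(S)^{-2}$.*

## 3. Eigengaps of the Kernel Operator

We first reduce the minimization over designs to a problem with $j-1$ variables. We then solve that problem for the Gaussian kernel.

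### 3.1 Reduction to a Partial Correlation

**Theorem 1.** *Let $k$ be continuous, symmetric and STP on $I$. For every $j\ge1$,*
$$\inf_P g_j(P)=\inf\{r(S):S\subset(a,b),\ |S|=j-1\}.$$
*The left side is unchanged if $P$ is restricted to designs with $j+1$ atoms, to designs with smooth positive densities, or to empirical designs of arbitrary sample size.*

The nearly extremal designs put almost all their mass on $S$. For $\zeta\ge0$ and small $\epsilon>0$, let
$$P_{\epsilon,\zeta}=\frac{1-p-q}{j-1}\sum_{s\in S}\delta_s+p\,\delta_a+q\,\delta_b,\qquad p=\frac{\epsilon}{k_S(a,a)},\quad q=\frac{(1+\zeta)\epsilon}{k_S(b,b)}.\tag{3}$$
For $j=1$, take instead $P_{\epsilon,\zeta}=(p\delta_a+q\delta_b)/(p+q)$. When $\lambda_j(P)>\lambda_{j+1}(P)$, let $\mathcal Q_j(P)$ denote the orthogonal projection in $\mathcal H_k$ onto the first $j$ eigenfunctions of $\Sigma_P$.

**Lemma 2.** *Let $k$ be as in Theorem 1. Fix $\zeta\ge0$ and $S$ with $|S|=j-1$, and let $\epsilon\downarrow0$. Then:*

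1. *$g_j(P_{\epsilon,0})\to r(S)$.*
2. *$\lambda_j(P_{\epsilon,\zeta})\ge\epsilon$ for all small $\epsilon$.*
3. *$\|\mathcal Q_j(P_{\epsilon,\zeta})-\mathcal Q_j(P_{\epsilon,0})\|_{\rm op}\to\sin\psi$, where*
$$\psi=\frac12\arctan\Big(\frac{\zeta}{2+\zeta}\sqrt{r(S)^{-2}-1}\Big).$$

### 3.2 The Sharp Constant for the Gaussian Kernel

The next lemma shows that the partial correlation is smallest when the conditioning points merge at an endpoint.

**Lemma 3.** *Under Assumption 1, $r(S)^{-2}\le F_j$ for every $S\subset(a,b)$ with $|S|=j-1$. As all points of $S$ tend to $a$,*
$$r(S)^{-2}\to F_j\qquad\text{and}\qquad k_S(b,b)\to\Pr\{\mathrm{Poisson}(\omega)\ge j-1\}.$$

Theorem 1 and Lemma 3 together give the main result.

**Theorem 2.** *Under Assumption 1, $\inf_P g_j(P)=F_j^{-1/2}$ for every $j\ge1$. In particular, every design on $I$, and every kernel matrix built from points of $I$, satisfies*
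$$\lambda_{j+1}\le\frac{\sqrt{F_j}-1}{\sqrt{F_j}+1}\,\lambda_j,$$
*and no smaller constant has this property.*

**Corollary 1.** *Under Assumption 1, the following hold.*

1. *If $j>\omega$, then $\inf_Pg_j(P)\ge\sqrt{1-\omega/j}$. For fixed $\omega$, $\sup_P\lambda_{j+1}/\lambda_j\sim\omega/(4j)$ as $j\to\infty$.*
2. *If $\omega\to\infty$ and $j/\omega\to c$, then*
$$\inf_Pg_j(P)=\begin{cases}\exp\{-\tfrac{\omega}{2}(1-c+c\log c)+o(\omega)\},&0<c<1,\\ \sqrt{1-1/c}+o(1),&c>1.\end{cases}$$
3. *For $j\ge2$ and every design, $F_{j-1}^{-1/2}\lambda_j\le2\eta_j\le\lambda_j$.*
4. *For $j\ge2$, the identity $\eta_j=(\lambda_j-\lambda_{j+1})/2$ holds for all designs if and only if $F_{j-1}\le9$. A sufficient condition is $j-1\ge9\omega/8$.*

By part 3, condition (1) is, up to a known factor, a condition on the size of $\lambda_j$ alone. Part 4 gives the exact range in which the formula for $\eta_j$ used by Cui et al. (2025) is valid for all designs on $I$.

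**Remark 1.** Hopf's inequality for the $j$th compound involves the largest cross ratio of the kernel $\det k(\boldsymbol y,\boldsymbol z)$ on lists of length $j$. Shifting a list by $c$ gives $\det k(\boldsymbol y+c,\boldsymbol y)=e^{-j\gamma c^2}\det k(\boldsymbol y,\boldsymbol y)$. Letting $c\uparrow D$ shows that the supremum of these cross ratios is at least $e^{j\omega}$. That method therefore certifies a design-free relative gap of at most $e^{-j\omega/2}$.

## 4. Consequences for the Truncated Test Statistic

Let $\xi=n^{-1/2}\sum_\alpha\varepsilon_\alpha k_{x_\alpha}$. The truncated statistic of Cui et al. (2025) and its oracle version are
$$nT_{n,J}=\|\hat{\mathcal Q}_J\xi\|^2,\qquad nT^{\circ}_{n,J}=\|\mathcal Q_J(P)\xi\|^2,$$
where $\hat{\mathcal Q}_J$ is the projection for the empirical design. If the sample has fewer than $J$ distinct points, let $\hat{\mathcal Q}_J$ be any measurably chosen rank-$J$ orthogonal projection whose range contains that of $\hat\Sigma$.

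We begin with the sensitivity of the retained subspace to the design.

**Theorem 3.** *Let Assumption 1 hold. Let $P$ and $P'$ be designs with $\lambda_J(P)>0$ and $dP'=e^h\,dP$, where $h$ is bounded. Then*
$$\|\mathcal Q_J(P')-\mathcal Q_J(P)\|_{\rm op}\le\tfrac14\sqrt{F_J-1}\,(\sup h-\inf h).$$
*For every $J$, $\gamma$ and $D$, the constant is best possible.*

The constant decreases in $J$ and is asymptotic to $\sqrt{\gamma D^2/(8J)}$. In the worst case over designs, retaining more directions thus makes the subspace less sensitive to reweighting.

Sampling is generally not a bounded reweighting, so it needs a separate bound. Put $L_J=1+\max\{J,\lceil9\omega/8\rceil\}$.

**Theorem 4.** *Let Assumptions 1 and 2 hold. For every $n$, every $J$, and every design with $\lambda_J>0$,*
$$\mathbb E\|\hat{\mathcal Q}_J-\mathcal Q_J(P)\|_{\rm HS}^2\le\frac{4L_JF_J}{n\lambda_J},\tag{4}$$
$$\mathbb E\Big(\sqrt{nT_{n,J}}-\sqrt{nT^\circ_{n,J}}\Big)^2\le L_JF_J\Big(\frac{\sigma^2}{n}+M^2\Big).\tag{5}$$

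**Remark 2.** Condition (1) asks for gaps of order at least $n^{-1/2}$. For fixed $\omega$, (4) gives consistency as soon as $n\lambda_J/J\to\infty$. The right side of (5) involves neither the eigenvalues nor the eigenfunctions. It is $O(J/n)$ under the null and when $M=O(n^{-1/2})$, uniformly over designs. Its proof applies Theorem 2 to the kernel matrix itself, so $\hat\Sigma$ need not be close to $\Sigma$.

The factor $F_J$ in (4) is exponentially large in $\omega$ when $J/\omega$ is bounded away from one from below. The next result shows that a different estimator cannot remove it.

**Theorem 5.** *There is an absolute constant $c_0>0$ with the following property. Under Assumption 1, for every integer $J$ with $2\le J\le\omega$ and every $\nu>0$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde{\mathcal Q}}\ \sup_{P:\ n\lambda_J(P)\ge\nu}\mathbb E\|\tilde{\mathcal Q}-\mathcal Q_J(P)\|_{\rm HS}^2\ \ge\ c_0\min\Big\{1,\frac{F_J}{\nu}\Big\}.$$
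*The infimum is over all estimators based on $n$ independent draws from $P$.*

In this range of $J$, small worst-case risk requires $n\lambda_J$ to be large compared with $F_J$. By (4), it suffices that $n\lambda_J$ be large compared with $L_JF_J$, where $L_J\le9\omega/8+2$.

## 5. Numerical Values and Counterexamples

### 5.1 Numerical Values

The constants satisfy $F_1=e^\omega$ and $F_{j+1}=j(F_j-1)/\omega$. Table 1 evaluates (2) at $\gamma=1/2$, the fixed bandwidth in the simulations of Cui et al. (2025).

**Table 1.** Infimum of the relative gap over all designs on an interval of length $D$, for $\gamma=1/2$.

| | $j=1$ | $j=2$ | $j=3$ | $j=5$ | $j=10$ | $j=20$ |
|---|---|---|---|---|---|---|
| $D=1$ | 0.61 | 0.76 | 0.83 | 0.90 | 0.95 | 0.97 |
| $D=2$ | 0.14 | 0.27 | 0.40 | 0.59 | 0.79 | 0.90 |
| $D=4$ | 0.00034 | 0.0013 | 0.0038 | 0.018 | 0.15 | 0.52 |

### 5.2 Counterexamples

The smoothness assumption of Cui et al. (2025) allows any dimension, and it covers inverse multiquadric as well as Gaussian kernels. A design-free gap fails under either extension.

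**Proposition 1.** *Let $d\ge2$, and let $k$ be a continuous, radial, strictly positive definite kernel on $\mathbb R^d$. For every $j\ge2$, every open ball supports a design with $\lambda_j=\lambda_{j+1}>0$.*

**Proposition 2.** *Let $k(x,y)=(1+\gamma(x-y)^2)^{-\tau}$ on $I$, with $\tau>0$ and $\gamma D^2>8$. Then some design on $I$ has $\lambda_2=\lambda_3>0$.*

At these designs, (1) fails at the tied indices for every sample size. By weak continuity, there are also designs with smooth densities whose gap is arbitrarily small while $\lambda_j$ stays bounded away from zero.

**Remark 3.** On a compact set of diameter $D$ in $\mathbb R^d$, the cross ratios of the Gaussian kernel are $\exp(2\gamma\langle y-y',z-z'\rangle)\le e^{\omega}$. Hopf's inequality then gives $g_1\ge e^{-\omega/2}$ in every dimension. With several covariates, $J=1$ is therefore the only truncation level protected by a design-free gap. It is also the level that Cui et al. (2025) use in their simulations.

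## 6. Conclusion

We asked how much can be said about the eigengaps behind the KCM statistic without knowing the design. There are three findings.

1. For the Gaussian kernel on an interval, the worst relative gap at index $j$ is exactly ${}_1F_1(1;j;2\gamma D^2)^{-1/2}$, and it improves as $j$ grows.
2. In that setting, the truncated statistic can be analysed with no eigengap assumption. The same constant gives the exact sensitivity of the retained subspace. For $2\le J\le2\gamma D^2$, it is unavoidable in estimating that subspace.
3. Smoothness of a radial kernel is not enough for such a bound. Ties occur at every index $j\ge2$ in higher dimensions, and on the line for inverse multiquadric kernels.

Two questions remain open: (i) whether the factor $L_J$ in (4) can be removed; (ii) the value of the infimum in Theorem 1 for other strictly totally positive kernels.

# Appendix

## A. Useful Lemmas and Theorems

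**Lemma A.1** (Gantmacher–Krein; see Pinkus, 2010, Theorem 5.3). *An STP matrix has simple positive eigenvalues. After its zero entries are deleted, an eigenvector for the $j$th largest eigenvalue has exactly $j-1$ sign changes.*

**Lemma A.2** (Perron; Hopf, 1963; see Eveson and Nussbaum, 1995). *Let $B$ be a symmetric matrix with positive entries. Every nonnegative eigenvector belongs to the largest eigenvalue $\lambda_1(B)$. If $B_{\alpha\beta}B_{\alpha'\beta'}\le C\,B_{\alpha\beta'}B_{\alpha'\beta}$ for all indices, then*
$$\lambda_2(B)\le\frac{\sqrt C-1}{\sqrt C+1}\,\lambda_1(B).$$

**Lemma A.3.** *Count real zeros with multiplicity. If a smooth function $f$ has at least $N$ zeros and $c\in\mathbb R$, then $f'-cf$ has at least $N-1$. A nontrivial linear combination of $N$ distinct real exponentials has at most $N-1$ zeros.*

*Proof.* Apply Rolle's theorem to $e^{-cy}f(y)$. The second claim follows by induction on $N$. ∎

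**Lemma A.4** (Kato, 1995, Chapter II). *Let $A_0$ and $B$ be symmetric matrices, where $A_0\ge0$ has a two-dimensional null space. Suppose that the compression of $B$ to this space has eigenvalues $\beta_1>\beta_2$. As $\epsilon\downarrow0$, the two smallest eigenvalues of $A_0+\epsilon B$ are $\epsilon\beta_i+O(\epsilon^2)$, and their eigenprojections converge to those of the compression.*

**Lemma A.5** (Le Cam and Pinsker; see Tsybakov, 2009, Chapter 2). *Suppose that a parameter takes values at distance $d_0$ under $P_0$ and $P_1$. Any estimator based on $n$ independent draws has, under one of the two laws, mean squared error at least*
$$\frac{d_0^2}{8}\Big(1-\sqrt{n\chi^2(P_1,P_0)/2}\Big).$$

## B. Proofs

### B.1 Proof of Lemma 1

Schur's determinant formula gives
$$\det k\big((S,\boldsymbol y),(S,\boldsymbol z)\big)=\det k(S,S)\,\det k_S(\boldsymbol y,\boldsymbol z).\tag{6}$$
If $\boldsymbol y$ is increasing and avoids $S$, the permutation that sorts $(S,\boldsymbol y)$ has the sign of $\prod_p\pi(y_p)$. The same holds for $\boldsymbol z$.

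Lists of length one in (6) now give part 1. Lists of length two show that the ordered $2\times2$ minors of $|k_S|$ are positive, which is part 2.

For $y<y'$ and $z<z'$, part 2 and symmetry show that the cross ratio in part 3 exceeds one and increases when $[y,y']$ or $[z,z']$ is enlarged. It is therefore at most its value at $y=z=a$, $y'=z'=b$, which is $r(S)^{-2}$. Any other ordering gives such a cross ratio, its reciprocal, or one. ∎

### B.2 Proof of Lemma 2

Write $r=r(S)$. It lies in $(0,1)$ by Lemma 1 and strict positive definiteness. Define the unit vectors
$$v_a=\frac{k_S(\cdot,a)}{\sqrt{k_S(a,a)}},\qquad v_b=\pm\frac{k_S(\cdot,b)}{\sqrt{k_S(b,b)}},$$
with the sign chosen so that $\langle v_a,v_b\rangle=r$. In the orthonormal basis proportional to $(v_a+v_b,\ v_b-v_a)$,
$$B_\zeta:=v_a\otimes v_a+(1+\zeta)\,v_b\otimes v_b=\frac12\begin{pmatrix}(2+\zeta)(1+r)&\zeta\sqrt{1-r^2}\\ \zeta\sqrt{1-r^2}&(2+\zeta)(1-r)\end{pmatrix}.$$
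The eigenvalues of $B_0$ are $1\pm r$. Those of $B_\zeta$ are distinct, and the larger is at least $1+r$. The eigenvectors of $B_\zeta$ are those of $B_0$ rotated by $\psi$.

If $j=1$, the covariance operator is a positive multiple of $B_\zeta$ that does not depend on $\epsilon$. All three claims follow.

If $j\ge2$, work in the span $W$ of $\{k_x:x\in S\cup\{a,b\}\}$, which has dimension $j+1$. There the covariance operator is $A_0+\epsilon B$, where $A_0=(j-1)^{-1}\sum_{s\in S}k_s\otimes k_s$ and $B$ does not depend on $\epsilon$. The null space of $A_0$ in $W$ is spanned by $v_a$ and $v_b$, and the compression of $B$ to it is $B_\zeta$.

By Lemma A.4, $\lambda_j/\epsilon$ and $\lambda_{j+1}/\epsilon$ converge to the eigenvalues of $B_\zeta$. This gives parts 1 and 2. Finally, $\mathcal Q_j$ is the projection on $W$ minus the eigenprojection for $\lambda_{j+1}$. The latter converges to the lower eigenprojection of $B_\zeta$, which gives part 3. ∎

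### B.3 Proof of Theorem 1

Lemma 2 shows that the left side is at most the right side, using designs with $j+1$ atoms. Each such design is a weak limit of smooth positive densities, and also of empirical designs. The same inequality therefore holds for those two classes.

For the reverse inequality, weak continuity allows us to assume that $P=\sum_{\alpha=1}^Np_\alpha\delta_{x_\alpha}$, with $x_1<\dots<x_N$ and all $p_\alpha>0$. If $N=j$ then $g_j=1$, so let $N\ge j+1$. The matrix $A=(\sqrt{p_\alpha p_\beta}\,k(x_\alpha,x_\beta))$ is STP. Let $v$ be an eigenvector for $\lambda_j$, and set
$$\phi(x)=\lambda_j^{-1}\sum_\beta k(x,x_\beta)\sqrt{p_\beta}\,v_\beta .$$
This function is continuous and satisfies $\phi(x_\alpha)=v_\alpha/\sqrt{p_\alpha}$.

By Lemma A.1, exactly $j-1$ pairs of successive nonzero entries of $v$ have opposite signs. For each pair, choose a zero of $\phi$ strictly between the two atoms. These zeros form a set $S\subset(a,b)$ of size $j-1$. After replacing $v$ by $-v$ if necessary, we have $v_\alpha\pi(x_\alpha)>0$ whenever $v_\alpha\ne0$.

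Let $A_S=(\sqrt{p_\alpha p_\beta}\,k_S(x_\alpha,x_\beta))$. The matrix $A-A_S$ is positive semidefinite and has rank at most $j-1$. It annihilates $v$, because $\sum_\beta k(s,x_\beta)\sqrt{p_\beta}\,v_\beta=\lambda_j\phi(s)=0$ for $s\in S$. Hence $A_Sv=\lambda_jv$. Weyl's inequality also gives
$$\lambda_{j+1}(A)\le\lambda_2(A_S)+\lambda_j(A-A_S)=\lambda_2(A_S).$$

The rows and columns of $A_S$ with $x_\alpha\in S$ vanish, as do the corresponding entries of $v$. Delete them, which leaves at least two indices. Conjugate the remaining matrix by $\operatorname{diag}(\operatorname{sign}\pi(x_\alpha))$, and call the result $B$. It has the same nonzero eigenvalues as $A_S$.

By Lemma 1, $B$ has positive entries and cross ratios at most $r(S)^{-2}$. It has the nonnegative eigenvector $(|v_\alpha|)$, with eigenvalue $\lambda_j$. Lemma A.2 yields $\lambda_1(B)=\lambda_j$ and
$$\frac{\lambda_{j+1}}{\lambda_j}\le\frac{\lambda_2(B)}{\lambda_1(B)}\le\frac{1-r(S)}{1+r(S)}.$$
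This is equivalent to $g_j(P)\ge r(S)$. ∎

### B.4 Proof of Lemma 3

Let $m=j-1$. If $m=0$, then $r^{-2}=e^\omega=F_1$ and $k(b,b)=1$, as claimed. Assume from now on that $m\ge1$.

For $t>0$, put $E(y,z)=e^{tyz}$. Let $K=E_S$ be its conditional kernel, defined for all real $y$ and $z$, and set
$$R(t)=\frac{K(a,a)K(b,b)}{K(a,b)K(b,a)}.$$
At $t=2\gamma$ we have $k_S(y,z)=e^{-\gamma y^2}K(y,z)e^{-\gamma z^2}$, so $r(S)^{-2}=R(2\gamma)$. We bound $R$ by a differential inequality in $t$, with $S$ held fixed.

Let $G=E(S,S)$, and define
$$\ell_i(y)=\sum_{l=1}^m(G^{-1})_{il}\,e^{ts_ly},\qquad \Lambda_yf=f(y)-\sum_{i=1}^m\ell_i(y)f(s_i).$$
Since $G$ is STP, $(G^{-1})_{il}$ is nonzero with sign $(-1)^{i+l}$. The function $\ell_i$ equals one at $s_i$ and vanishes on the rest of $S$. By Lemma A.3, these $m-1$ zeros are simple and there are no others. Likewise, for $z\notin S$, the function $K(\cdot,z)$ is a nontrivial combination of $m+1$ exponentials. Its zeros are therefore exactly the points of $S$, and they are simple.

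*Step 1: the derivative in $t$.* Let $\Lambda_y$ act on a variable $u$ and $\Lambda_z$ on a variable $v$. Then
$$\Lambda_yE(u,v)=K(y,v),\qquad\Lambda_zE(u,v)=K(u,z),\qquad \Lambda_y\Lambda_zE(u,v)=K(y,z).$$
Differentiate the last identity in $t$. The derivatives of the weights $\ell_i$ multiply $K(s_i,z)$ or $K(y,s_i)$, which vanish. Hence $t\,\partial_tK(y,z)=\Lambda_y\Lambda_z[tuvE]$. Now write
$$tuvE=tyzE+ty(v-z)E+(u-y)\,\partial_uE .$$
The middle term contributes nothing, since $(v-z)K(y,v)$ vanishes at $v=z$ and on $S$. With $\partial_1$ denoting the derivative in the first argument, the last term contributes $\sum_i(y-s_i)\ell_i(y)\,\partial_1K(s_i,z)$. Thus, for $y,z\notin S$,
$$t\,\partial_t\log|K(y,z)|=tyz+\sum_{i=1}^mc_i(y,z),\qquad c_i(y,z)=\frac{(y-s_i)\,\ell_i(y)\,\partial_1K(s_i,z)}{K(y,z)}.\tag{7}$$

*Step 2: $c_i(b,a)>1$ and $c_i(a,b)>1$.* Put
$$f(y)=K(y,a),\qquad h(y)=f'(s_i)(y-s_i)\ell_i(y),$$
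so that $c_i(\cdot,a)=h/f$. Both functions have simple zeros on $S$ and no other zeros, and $h'(s_i)=f'(s_i)$. So $h/f$ extends to a continuous, nonvanishing function on $\mathbb R$. It equals one at $s_i$, and is therefore positive. As $y\to+\infty$, $|h(y)|$ has exact order $ye^{ts_my}$, whereas $f(y)=O(e^{ts_my})$. Hence $h/f\to+\infty$.

Suppose that $c_i(b,a)\le1$. Then $h=f$ at some point $y_0\ge b$. The function $h-f$ vanishes on $S$, doubly at $s_i$, and at $y_0$. It thus has at least $m+2$ zeros, counted with multiplicity. Let $\mathcal L=\prod_{l=1}^m(d/dy-ts_l)$. By Lemma A.3, $\mathcal L(h-f)$ has at least two zeros, counted with multiplicity.

On the other hand, $\mathcal L$ annihilates each $e^{ts_ly}$, and
$$\mathcal L\big[ye^{ts_ly}\big]=t^{m-1}\pi'(s_l)e^{ts_ly},\qquad \mathcal Lf=\mathcal L\big[e^{tay}\big]=t^m\pi(a)e^{tay}.$$
Consequently,
$$e^{-tay}\mathcal L(h-f)(y)=t^{m-1}f'(s_i)\sum_{l=1}^m(G^{-1})_{il}\,\pi'(s_l)\,e^{t(s_l-a)y}-t^m\pi(a).$$
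The sign of $\pi'(s_l)$ is $(-1)^{m-l}$, so all coefficients in the sum have the same sign. Since $s_l>a$ for every $l$, the right side has a nowhere vanishing derivative. It has at most one zero, counted with multiplicity, which is a contradiction.

This proves $c_i(b,a)>1$. The reflection $x\mapsto-x$ preserves $E$ and exchanges the roles of the endpoints, so also $c_i(a,b)>1$.

*Step 3: a closed inequality.* The ratio $w(y)=K(y,b)/K(y,a)$ extends to a continuous, nonvanishing function on $\mathbb R$, with $w(s_i)=\partial_1K(s_i,b)/\partial_1K(s_i,a)$. By Lemma 1, applied to $E$, the function $|w|$ increases on $I$. Therefore
$$p_i=\frac{w(s_i)}{w(b)}\in(0,1],\qquad q_i=\frac{w(a)}{w(s_i)}\in(0,1],\qquad p_iq_i=\frac1R .$$
The definition of $c_i$ gives $c_i(b,b)=p_i\,c_i(b,a)$ and $c_i(a,a)=q_i\,c_i(a,b)$. Apply (7) to the four factors of $R$, and then use Step 2:
$$\begin{aligned}
\frac{tR'}{R}&=tD^2-\sum_{i=1}^m\big[c_i(b,a)(1-p_i)+c_i(a,b)(1-q_i)\big]\\
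&\le tD^2-\sum_{i=1}^m(2-p_i-q_i)\\
&\le tD^2-m\Big(1-\frac1R\Big).
\end{aligned}$$
The last line uses $(2-p_i-q_i)-(1-p_iq_i)=(1-p_i)(1-q_i)\ge0$. The resulting inequality is equivalent to
$$\frac{d}{dt}\Big[t^me^{-tD^2}R(t)\Big]\le m\,t^{m-1}e^{-tD^2}.\tag{8}$$

*Step 4: integration.* Let $\boldsymbol y$ and $\boldsymbol z$ be lists of length $m+1$, and let $V$ denote the Vandermonde determinant. Expanding the exponential and applying the Cauchy–Binet formula gives, as $t\downarrow0$,
$$\det E(\boldsymbol y,\boldsymbol z)=t^{m(m+1)/2}\Big(\frac{V(\boldsymbol y)V(\boldsymbol z)}{0!\,1!\cdots m!}+O(t)\Big).$$
Together with (6), this shows that $R(t)\to1$. We may therefore integrate (8) from zero, which gives
$$R(t)\le\int_0^1m\,x^{m-1}e^{tD^2(1-x)}\,dx=\sum_{l\ge0}\frac{m!\,(tD^2)^l}{(m+l)!}.$$
At $t=2\gamma$ the right side is $F_{m+1}=F_j$.

*Step 5: the limit.* By translation, take $a=0$ and $b=D$, and let $t=2\gamma$. The kernel $E$ has the entire feature map $\Phi(y)=((\sqrt t\,y)^l/\sqrt{l!})_{l\ge0}$, with values in the space of square-summable sequences. The number $E_S(b,b)$ is the squared distance from $\Phi(b)$ to the span of $\Phi(s_1),\dots,\Phi(s_m)$.

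That span is also generated by the divided differences of $\Phi$ of orders $0,\dots,m-1$ at these points. As the points tend to zero, the divided differences converge to nonzero multiples of the first $m$ coordinate vectors. The same argument applies to $S\cup\{a\}$. Hence
$$E_S(b,b)\to\sum_{l\ge m}\frac{\omega^l}{l!},\qquad E_{S\cup\{a\}}(b,b)\to\sum_{l\ge m+1}\frac{\omega^l}{l!}.$$
Since $E_{S\cup\{a\}}(b,b)=(1-r(S)^2)E_S(b,b)$, we obtain
$$r(S)^2\to\frac{\omega^m/m!}{\sum_{l\ge m}\omega^l/l!}=\frac1{F_j}.$$
Finally, $k_S(b,b)=e^{-\omega}E_S(b,b)$ converges to the stated Poisson probability. ∎

### B.5 Proof of Corollary 1

The series in (2) gives $F_j\ge1+\omega/j$, and also $F_j\le(1-\omega/j)^{-1}$ when $j>\omega$. Part 1 follows from these bounds and Theorem 2.

For part 2 with $c>1$, dominated convergence in the series gives $F_j\to(1-1/c)^{-1}$. For $c<1$, write
$$F_j=\frac{\Pr\{\mathrm{Poisson}(\omega)\ge j-1\}}{\Pr\{\mathrm{Poisson}(\omega)=j-1\}}.$$
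The numerator tends to one. By Stirling's formula, the denominator is $\exp\{-\omega(1-c+c\log c)+o(\omega)\}$.

Part 3 follows from Theorem 2 at the indices $j-1$ and $j$, because $F_j\le F_{j-1}$.

For part 4, suppose first that $F_{j-1}\le9$. Then $\lambda_j\le\lambda_{j-1}/2$, so $\lambda_{j-1}-\lambda_j\ge\lambda_j\ge\lambda_j-\lambda_{j+1}$. Suppose instead that $F_{j-1}>9$. Theorems 1 and 2 provide a design with $j$ atoms and $\lambda_j>\lambda_{j-1}/2$. For this design $\lambda_{j+1}=0$, so $\lambda_{j-1}-\lambda_j<\lambda_j-\lambda_{j+1}$. The sufficient condition follows from $F_{j-1}\le(1-\omega/(j-1))^{-1}$. ∎

### B.6 Proof of Theorem 3

Rescaling a measure does not change its eigenprojections. We may therefore shift $h$ so that $|h|\le\beta:=(\sup h-\inf h)/2$. For $0\le\vartheta\le1$, put
$$\Sigma(\vartheta)=\int e^{\vartheta h(x)}\,k_x\otimes k_x\,dP(x).$$
Theorem 2 applies at every $\vartheta$, so $\rho=\lambda_{J+1}/\lambda_J<1$ along the whole path. The leading rank-$J$ projection $\mathcal Q(\vartheta)$ is thus continuously differentiable. Below, a prime denotes the derivative in $\vartheta$.

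By the Cauchy–Schwarz inequality, $|\langle f,\Sigma'g\rangle|\le\beta\|\Sigma^{1/2}f\|\,\|\Sigma^{1/2}g\|$. Hence $\Sigma'=\Sigma^{1/2}H\Sigma^{1/2}$ for some $H$ with $\|H\|_{\rm op}\le\beta$.

Write operators in blocks according to the range and the null space of $\mathcal Q$, with $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$. Differentiating $\mathcal Q^2=\mathcal Q$ shows that $\mathcal Q'$ has zero diagonal blocks. Let $C$ be its upper right block. Differentiating $\Sigma\mathcal Q=\mathcal Q\Sigma$ gives
$$\Sigma_1C-C\Sigma_2=\Sigma_1^{1/2}H_{12}\Sigma_2^{1/2}.$$
Iterating this equation yields $C=\sum_{l\ge0}\Sigma_1^{-l-1/2}H_{12}\Sigma_2^{l+1/2}$. Therefore
$$\|\mathcal Q'\|_{\rm op}=\|C\|_{\rm op}\le\frac{\beta\sqrt\rho}{1-\rho}=\frac\beta2\sqrt{g_J^{-2}-1}\le\frac\beta2\sqrt{F_J-1}.$$
Integration over $\vartheta$ proves the bound.

For sharpness, take $P=P_{\epsilon,0}$ and $P'=P_{\epsilon,\zeta}$, with $h=0$ off their common support. As $\epsilon\downarrow0$, we have $\sup h-\inf h\to\log(1+\zeta)$. By Lemma 2, any valid constant is at least $\sin\psi/\log(1+\zeta)$. This tends to $\frac14\sqrt{r(S)^{-2}-1}$ as $\zeta\downarrow0$. Now let the points of $S$ tend to $a$ and use Lemma 3. ∎

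### B.7 Proof of Theorem 4

Write $\mathcal Q=\mathcal Q_J(P)$ and $U=\hat{\mathcal Q}_J-\mathcal Q$. Put
$$\Gamma=\lambda_J-\lambda_{J+1},\qquad \mu=\frac{\lambda_J+\lambda_{J+1}}2,\qquad \hat\mu=\frac{\hat\lambda_J+\hat\lambda_{J+1}}2.$$
Then $|\Sigma-\mu|\ge\Gamma/2$. By Theorem 2,
$$\frac{2\lambda_J}{\Gamma}=1+\frac1{g_J}\le2\sqrt{F_J}.\tag{9}$$

We use the excess-risk identity of Reiss and Wahl (2020). Direct multiplication gives $\mathcal QU^2\mathcal Q=-\mathcal QU\mathcal Q$ and $(1-\mathcal Q)U^2(1-\mathcal Q)=(1-\mathcal Q)U(1-\mathcal Q)$. Since $\operatorname{tr}U=0$, it follows that
$$\mathcal E:=\operatorname{tr}\big(|\Sigma-\mu|U^2\big)=-\operatorname{tr}(\Sigma U).$$
Exchanging the roles of the two operators gives
$$\hat{\mathcal E}:=\operatorname{tr}\big(|\hat\Sigma-\hat\mu|U^2\big)=\operatorname{tr}(\hat\Sigma U).$$
Let $Z=\|(\hat\Sigma-\Sigma)|\Sigma-\mu|^{-1/2}\|_{\rm HS}^2$. By the Cauchy–Schwarz inequality, $\mathcal E+\hat{\mathcal E}=\operatorname{tr}((\hat\Sigma-\Sigma)U)\le\sqrt{Z\mathcal E}$. Both terms on the left are nonnegative, so
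$$\mathcal E\le Z,\qquad\hat{\mathcal E}\le Z/4.\tag{10}$$

Next we bound $\mathbb EZ$. For $i\ge9\omega/8$ we have $F_i\le9$, so Theorem 2 gives $\lambda_{i+1}\le\lambda_i/2$. Hence $J\lambda_J+\sum_{i>J}\lambda_i\le L_J\lambda_J$. Independence and $k(x,x)=1$ then give
$$\mathbb EZ\le\frac1n\sum_i\frac{\lambda_i}{|\lambda_i-\mu|}\le\frac{2}{n\Gamma}\Big(J\lambda_J+\sum_{i>J}\lambda_i\Big)\le\frac{2L_J\sqrt{F_J}}{n}.\tag{11}$$
The middle step uses the fact that $x/(x-\mu)$ decreases for $x>\mu$.

By (9) and (10), $\|U\|_{\rm HS}^2\le2\mathcal E/\Gamma\le2\sqrt{F_J}\,Z/\lambda_J$. Together with (11), this proves (4).

If $\hat\lambda_J>0$, then (9) also holds for the empirical design, and it gives $\hat\Sigma\le2\sqrt{F_J}\,|\hat\Sigma-\hat\mu|$. If $\hat\lambda_J=0$, then $\hat\mu=0$ and the same inequality is trivial. By (10) and (11),
$$\mathbb E\operatorname{tr}(\hat\Sigma U^2)\le2\sqrt{F_J}\;\mathbb E\hat{\mathcal E}\le\frac{L_JF_J}{n}.$$
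Assumption 2 gives $\mathbb E(\langle\xi,f\rangle^2\mid\boldsymbol x)\le(\sigma^2+nM^2)\langle f,\hat\Sigma f\rangle$ for every $f\in\mathcal H_k$. Since $U$ depends only on $\boldsymbol x$,
$$\mathbb E\|U\xi\|^2\le(\sigma^2+nM^2)\,\mathbb E\operatorname{tr}(\hat\Sigma U^2).$$
Finally, $\big|\|\hat{\mathcal Q}_J\xi\|-\|\mathcal Q\xi\|\big|\le\|U\xi\|$, which proves (5). ∎

### B.8 Proof of Theorem 5

Since $J\le\omega$, we have $F_J\ge2$. The median of a Poisson($\omega$) variable is at least $\omega-\log2$ (Choi, 1994), so $\Pr\{\mathrm{Poisson}(\omega)\ge J-1\}\ge1/2$. By Lemma 3, we can fix a set $S$ of size $J-1$ with
$$r(S)^{-2}-1\ge F_J/4,\qquad k_S(b,b)\ge1/4 .$$

In (3), take $\epsilon=\nu/n$ and $\zeta=\frac12\min\{1,\nu^{-1/2}\}$. By Lemma 2, both $P_{\epsilon,0}$ and $P_{\epsilon,\zeta}$ satisfy $n\lambda_J\ge\nu$ for large $n$. Moreover,
$$n\chi^2(P_{\epsilon,\zeta},P_{\epsilon,0})=\frac{n\epsilon\zeta^2}{k_S(b,b)}+O(n\epsilon^2)\le1+o(1).$$

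Put $x=\min\{1,F_J/\nu\}$. The angle in Lemma 2 satisfies
$$\tan^2 2\psi\ge\frac{F_J\min\{1,1/\nu\}}{100}\ge\frac{x}{100}.$$
Hence $\sin^2\psi\ge\frac14\sin^22\psi\ge x/404$. The Hilbert–Schmidt norm dominates the operator norm, so Lemma 2 and Lemma A.5 give the claim with $c_0=(1-2^{-1/2})/3232$. ∎

### B.9 Proof of Proposition 1

Center the ball at the origin. Choose distinct nonzero points $z_1,\dots,z_{j-1}$ of the ball on the first coordinate axis, and let $y_\pm=(0,\pm h,0,\dots,0)$. Give mass $w\in[0,1]$ to $z_1$ and mass one to each of the other $j$ points. The total mass does not affect ties, so we normalize at the end.

The weighted kernel matrix commutes with the exchange of $y_+$ and $y_-$. It therefore splits into a $j\times j$ block on the symmetric vectors and one antisymmetric eigenvalue,
$$\mu(h)=k(y_+,y_+)-k(y_+,y_-).$$
This eigenvalue is positive for $h>0$ and tends to zero with $h$.

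Let $\mu_*(h,w)$ be the smallest eigenvalue of the symmetric block. It is continuous in $(h,w)$, and $\mu_*(h,0)=0$. At $(h,w)=(0,1)$, the block is the weighted kernel matrix of $j$ distinct points, with mass two at the origin. Hence $\mu_*(0,1)>0$.

Fix $h>0$ so small that $y_\pm$ lie in the ball and $\mu(h)<\mu_*(h,1)$. By continuity, $\mu_*(h,w)=\mu(h)$ for some $w\in(0,1)$. The two smallest of the $j+1$ positive eigenvalues then coincide. ∎

### B.10 Proof of Proposition 2

Put $\kappa_1=(1+\gamma D^2/4)^{-\tau}$ and $\kappa_2=(1+\gamma D^2)^{-\tau}$. The condition $\gamma D^2>8$ is equivalent to $\kappa_1^2<\kappa_2$. We can therefore choose $p,q>0$ with $2p+q=1$ and
$$p(1-\kappa_2)=q(1-\kappa_1^2/\kappa_2)=:\lambda>0 .$$
Place masses $p,q,p$ at $a,\ (a+b)/2,\ b$. Comparing entries shows that the weighted kernel matrix equals $\lambda\boldsymbol I+vv^\top$, where
$$v=\big(\sqrt{p\kappa_2},\ \kappa_1\sqrt{q/\kappa_2},\ \sqrt{p\kappa_2}\big)^\top.$$
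Hence $\lambda_2=\lambda_3=\lambda$. ∎
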